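# Cache-Aided Private Information Retrieval with Unknown and Uncoded Prefetching of Few Subfiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) of one of $K$ messages from $N$ replicated, non-colluding databases. The user caches the same fraction $r$ of every message, uncoded and unknown to the databases. For $N\ge2$ and $0<r<\frac1{N+1}$, the normalized download cost of the scheme of Wei, Banawan and Ulukus tends to $\frac{N(1-r)^2}{N-1+r}$ as $K\to\infty$, but the scheme cuts each message into exponentially many pieces. We determine how far the number $F$ of cacheable subfiles can be reduced, and exactly what is lost below that order.

For fixed $N\ge2$ and $F=o(\log K)$, the optimal cost tends to $\max\{1-r,\frac{N(1-2r)}{N-1}\}$, which is strictly larger in the above range of $r$. The converse covers all one-round schemes, linear or not, with subfiles of any size. For linear schemes, the same limit holds up to $F=\frac12\ln K$. In the other direction, $O(\epsilon^{-2}\log K)$ subfiles suffice to come within $\epsilon$ of the Wei–Banawan–Ulukus limit.

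For a single database, with $F$ and $M=rF$ fixed and $1\le M<F/2$, we show that the optimal linear cost grows as $K^{1/(M+1)}$ and find its leading constant. We also construct a nonlinear scheme of cost $K^{o(1)}$.

## 1 Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ replicated databases and hides its choice from each of them. Sun and Jafar [2] showed that the least download per desired bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$. Tandon [3] showed that a cache which holds a fraction $r$ of the library, and is known to the databases, multiplies this cost by $1-r$.

Wei, Banawan and Ulukus [4] found that a hidden cache does better. Their user stores a random uncoded fraction $r$ of each message. For $N\ge2$ and $r\le\frac1{N+1}$, their achievable cost increases with $K$ to
$$\bar D(r)=\frac{N(1-r)^2}{N-1+r}.\tag{1}$$
Related models include partially known prefetching [5], whole messages as side information [6], private side information under a storage constraint [7], coded prefetching [8], private updating [9], and multiple users [10].

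The limit (1) is reached with very long messages. For fixed $0<r<\frac1{N+1}$, the scheme of [4] cuts each message into at least $\binom{K-2}{s-1}$ separately cached pieces, with $s/K$ tending to a constant in $(0,1)$. This is exponential in $K$. Without a cache, long messages are unnecessary: following [11], Tian, Sun and Chen [12] attained the optimal expected download with $N-1$ bits per message, for every $K$. In coded caching, by contrast, the number of subfiles is a real constraint [13], and it has also been studied under demand privacy [14]. This leads to our question: how many subfiles does the gain of [4] need, and what is the optimal cost when fewer are available? We know of no published converse for the multi-database model of [4] that depends on the number of subfiles.

In this work, each message has $F$ subfiles, of which the user caches $M=rF$. For fixed $N\ge2$ and $F=o(\log K)$, we show that the optimal cost tends to
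$$D_0(r)=\max\left\{1-r,\ \frac{N(1-2r)}{N-1}\right\}.\tag{2}$$
We also give a scheme that approaches (1) as soon as $F/\log K\to\infty$. Since $D_0(r)>\bar D(r)$ for $0<r<\frac1{N+1}$, the exponential number of pieces in [4] can be reduced to logarithmic order and no further. Our converse lies above the *achievable* curve of [4], so the limits $K\to\infty$ and $F\to\infty$ do not commute. The barrier depends on the cache being shared equally among the messages, as it is in [4], and we show that slightly unequal shares remove it. Finally, for one database and fixed $1\le M<F/2$, we find the asymptotically optimal linear cost and beat it by a factor $K^{1/(M+1)-o(1)}$ with a nonlinear scheme.

Several tools are borrowed. The shifted selectors in our scheme follow [12, 15]. Reading one query as an index code for all demands, and hiding a demand in a random partition, follow [6]. Lemma 2 is a submodular version of the neighborhood argument for multicolor Ramsey numbers; compare [16]. Lemma 3 uses the exterior algebra method of Lovász [17]. Block designs were used in a similar way for regenerating codes in [18]. Mixing characteristics to beat linear codes is due to Lubetzky and Stav [19], who built on [20, 21].

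## 2 System Model

Each of $N$ non-communicating databases stores $K\ge2$ messages $W_1,\dots,W_K$. A message consists of $F$ subfiles. The $KF$ subfiles are independent and uniform on a common finite alphabet, with $B$ bits of entropy each, so a message has size $L=FB$. The size $B$ is arbitrary and may depend on $K$. Answers may split and combine subfiles freely. Only the prefetching is restricted to whole subfiles.

For each $k\in[K]=\{1,\dots,K\}$ independently, the user caches a uniformly random set $\mathbb H_k$ of $M$ subfiles of $W_k$. We write $\mathbb H=(\mathbb H_1,\dots,\mathbb H_K)$, denote the cache content by $Z$, and call $r=M/F$ the caching ratio. The model of [4] corresponds to $B=1$ and $F\to\infty$.

To retrieve $W_k$, the user sends queries $Q_1^{[k]},\dots,Q_N^{[k]}$ in one round. The pair $(\mathbb H,Q_{1:N}^{[k]})$ is independent of the messages. Database $n$ returns $A_n^{[k]}$, a function of its query and the messages. The privacy and reliability constraints are
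$$Q_n^{[k]}\sim Q_n^{[1]}\quad\text{for all }n,k,\tag{3}$$
$$H\big(W_k\mid Z,\mathbb H,Q_{1:N}^{[k]},A_{1:N}^{[k]}\big)\le\delta B\quad\text{for all }k.\tag{4}$$
The normalized download cost is $\frac1L\sum_nH(A_n^{[k]}\mid Q_n^{[k]})$, which does not depend on $k$. Let $D^*(F,M)$ be its infimum over all $B$ and all schemes, in the limit $\delta\to0$.

A scheme is *linear* if the subfiles are vectors over one finite field and every query is answered by a linear map. The field and the vector length are arbitrary. We define $D^*_{\rm lin}(F,M)\ge D^*(F,M)$ by restricting to linear schemes. All schemes constructed below have zero error and answers of fixed length, and we charge their full length.

## 3 Main Results and Discussions

As in [4], an outer bound is an achievable cost and an inner bound is a converse.

**Theorem 1 (Outer bound).** *Let $N\ge2$. For all $K,F,M$, we have $D^*_{\rm lin}(F,M)\le D_0(r)$. If $r\le\frac1{N+1}$, then also*
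$$D^*_{\rm lin}(F,M)\le\bar D(r)+\frac N{N-1}\left(\sqrt{\frac{\ln(NK^2)}F}+\frac NF\right).\tag{5}$$

Theorem 1 is proved in Section 4. The schemes are binary and work with $B=N-1$. They also work with $B=1$ at the price of at most one more downloaded bit. Thus the whole message, and not only the number of subfiles, can have length logarithmic in $K$.

Our main result shows that nothing substantially below $D_0(r)$ is possible with fewer subfiles.

**Theorem 2 (Inner bound).** *Let $N\ge2$. For all $K,F,M$, we have $D^*(F,M)\ge1-r$ and*
$$D^*(F,M)\ge\frac N{N-1}\left(1-2r-3K^{-\frac1{2F+1}}\right),\tag{6}$$
$$D^*_{\rm lin}(F,M)\ge\frac N{N-1}\left(1-2r-\frac{(2F)^{M+1}}{(M+1)!\,FK}\right).\tag{7}$$

Theorem 2 is proved in Section 5. Together, the two theorems give the exact limiting cost for few subfiles and the order of the threshold.

**Corollary 1 (Optimal tradeoff and threshold).** *Fix $N\ge2$ and let $K\to\infty$.*

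1. *Suppose $M/F\to r$. If $F=o(\log K)$, then $D^*(F,M)\to D_0(r)$. If $F\le\frac12\ln K$, then $D^*_{\rm lin}(F,M)\to D_0(r)$.*
2. *Fix a rational $r\in(0,\frac1{N+1})$ and a target $D$ with $\bar D(r)<D<D_0(r)$. The least $F$ for which $rF$ is an integer and $D^*(F,rF)\le D$ is $\Theta(\log K)$.*

**Proof:** If $F=o(\log K)$, the last term in (6) tends to zero. The last term in (7) is at most $e^{2F}/(FK)$. This is increasing in $F\ge1$, so it is at most $2/\ln K$ for $F\le\frac12\ln K$. Theorem 1 supplies the matching outer bound.

For the second part, (6) shows that $D^*\le D$ forces $K^{-1/(2F+1)}$ to exceed a positive constant, so $F=\Omega(\log K)$. By (5), $F=O(\log K)$ suffices. ∎

For $r\le\frac1{N+1}$, the price of having few subfiles is
$$D_0(r)-\bar D(r)=\frac{Nr\,(1-(N+1)r)}{(N-1)(N-1+r)}.$$
As an example, take $N=2$, $r=\frac17$ and $K\to\infty$. The inner and outer bounds of [4] are $\frac87$ and $\frac97$. With $o(\log K)$ subfiles the optimum is exactly $\frac{10}7$. With a known cache it is $\frac{12}7$ [3].

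Theorem 2 uses the fact that no message has more than $M$ cached subfiles. The next corollary, proved in Section 4.4, shows that this assumption cannot be dropped.

**Corollary 2 (Unequal shares).** *Let $N\ge2$ and $r\le\frac1{N+1}$, and let $K_0\ge2$ divide $K$. Suppose that the user also caches $K/K_0$ whole messages, chosen uniformly, secretly and independently of $\mathbb H$. Then the cost in (5) is achievable with $K_0$ in place of $K$.*

The total cache size is then at most $(r+\frac1{K_0})KL$. Fix a rational $r\in(0,\frac1{N+1})$, and take first $K_0$ and then $F$ to be suitable large constants. The resulting cost is below $D_0(r+\frac1{K_0})$. Hence, for a fixed number of subfiles and many messages, equal shares can be strictly suboptimal.

With one database, the cost of few subfiles is much higher, and it depends strongly on linearity.

**Theorem 3 (Single database).** *Let $N=1$, fix $F$ and $M$ with $1\le M<F/2$, and let $K\to\infty$. Then*
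$$D^*_{\rm lin}(F,M)=\frac{1+o(1)}F\left(\frac{(F-M)!}{(F-2M-1)!}\,K\right)^{\frac1{M+1}},\tag{8}$$
$$D^*(F,M)\le\exp\Big(O\big((\log K)^{\frac1{M+1}}\log\log K\big)\Big)=K^{o(1)}.\tag{9}$$

Theorem 3 is proved in Section 6. For instance, if the user caches one of three subfiles of each message, the best linear cost is $(1+o(1))\sqrt{2K}/3$, over all fields and vector lengths. A nonlinear scheme achieves $K^{o(1)}$.

## 4 Achievability Proof

All our schemes begin in the same way. For each message, the user labels the subfiles $1,\dots,F$ uniformly at random, subject to the cached ones receiving the labels $1,\dots,M$. Since $\mathbb H$ is uniform, the $K$ labelings are independent uniform permutations. This gives the following property.

**(P)** If one list of distinct labels is chosen for each message, independently of the labelings, then the corresponding lists of actual subfiles are independent and uniform among the lists of those lengths with distinct entries.

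Queries name actual subfiles and never reveal labels.

### 4.1 Motivating Example: $K=3$, $N=2$, $F=13$, $M=3$

Assign to the three messages the public rows
$$(1,2,0,0,0,0),\qquad(0,0,1,2,0,0),\qquad(0,0,0,0,1,2).$$
A database receives a selector in $\{1,2\}$ for each message and returns six sums, one per column. A message is left out of the column in which its row equals its selector. The selectors are uniform, and the two databases receive different selectors only for the desired message.

Write $a_i,b_i,c_i$ for the subfiles of $W_1,W_2,W_3$ with label $i$. Table 1 shows the retrieval of $W_1$ with selectors $(1,1,1)$ and $(2,1,1)$.

*Table 1: Query table for $K=3$, $N=2$, $r=\frac3{13}$. The cache holds $a_i,b_i,c_i$ for $i\le3$.*

| Column | DB1 | DB2 |
|---|---|---|
| 1 | $b_4+c_4$ | $a_9+b_4+c_4$ |
| 2 | $a_4+b_5+c_5$ | $b_5+c_5$ |
| 3 | $a_5+c_1$ | $a_{10}+c_1$ |
| 4 | $a_6+b_1+c_2$ | $a_{11}+b_1+c_2$ |
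| 5 | $a_7+b_2$ | $a_{12}+b_2$ |
| 6 | $a_8+b_3+c_3$ | $a_{13}+b_3+c_3$ |

The cost is $\frac{12}{13}$, which is the optimum for $K=3$ found in [4]. The cache alone clears four sums at each database, although it holds only three subfiles per message. This works because each undesired message misses one of those four sums. Section 5 shows that such an excess over $M$ is the only way to beat $D_0(r)$.

### 4.2 Achievable Scheme for Arbitrary $K$, $N$

Let $t_0,t_1\ge0$ be integers, and put $t=t_0+Nt_1$ and $w=t-t_1$. Suppose that $Nw\le F-M$. Let $(c_{k,i})$ be a public $K\times t$ array in which every row has $t_0$ zeros and $t_1$ copies of each symbol in $[N]$. Suppose that
$$\big|\{i:\ c_{k,i}=0,\ c_{j,i}\ne s\}\big|\le M\qquad\text{for all }k\ne j\text{ and }s\in[N].\tag{10}$$
The user retrieves $W_\theta$ as follows.

1. *Selectors:* Draw $(s_1,\dots,s_K)$ uniformly from $[N]^K$. For database $n$, set $s_j^n=s_j$ if $j\ne\theta$, and $s_\theta^n\equiv s_\theta+n \pmod N$. Message $j$ is *present* in column $i$ at database $n$ if $c_{j,i}\ne s_j^n$. It is present in exactly $w$ columns.
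2. *Undesired messages:* For $j\ne\theta$, assign the labels $1,\dots,w$ to the columns in which $j$ is present, starting with those where $c_{\theta,i}=0$. Use the same assignment at every database.
3. *Desired message:* At database $n$, assign the labels $M+(n-1)w+1,\dots,M+nw$ to the columns in which $\theta$ is present.
4. *Answers:* For each column, each database returns the binary sum of the assigned subfiles.
5. *Remainder:* Split each of the remaining $F-M-Nw$ desired subfiles into $N-1$ pieces, and retrieve the pieces in groups of $N-1$, as in [15]. For each group, database $N$ returns a fresh uniformly random binary combination of all pieces in the library. Database $n<N$ returns the same combination with the coefficient of the $n$th wanted piece flipped.

**Decodability:** If $c_{\theta,i}=0$, then by (10) and Step 2 all undesired terms in column $i$ are cached. The column gives $N$ desired subfiles. If $c_{\theta,i}\ne0$, exactly one database omits $\theta$. Its answer cancels the undesired terms at the other $N-1$ databases. In total, Step 4 gives $Nt_0+N(N-1)t_1=Nw$ distinct uncached subfiles. Step 5 gives the rest.

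**Privacy:** For every $\theta$, the selector vector at database $n$ is uniform on $[N]^K$. Given this vector, the subfiles assigned to the columns are uniform by (P). The queries of Step 5 are independent uniform vectors. Hence (3) holds.

**Normalized Download Cost:** Since $(N-1)t=Nw-t_0$, the cost is
$$\frac1F\left(Nt+\frac N{N-1}(F-M-Nw)\right)=\frac N{N-1}\left(1-r-\frac{t_0}F\right).\tag{11}$$
If $B=1$, we use single bits as the pieces in Step 5. Only the last group can be incomplete, which adds less than one bit.

### 4.3 Choice of the Array

We first achieve $D_0(r)$. If $r\le\frac1{N+1}$, take the all-zero array with $t_0=M$ and $t_1=0$. Then (11) equals $D_0(r)$.

If $r>\frac1{N+1}$, write $F-M=m_1+\dots+m_N$ with $0\le m_n\le M$. Ask database $n$ for $m_n$ sums, the $i$th of which contains a new desired subfile and the subfile with label $i$ of every other message. This is private by (P) and costs $1-r$.

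To prove (5), let $r\le\frac1{N+1}$ and define
$$\lambda=\frac{N-1+r}{N(1-r)}\in[\tfrac12,1],\qquad w^*=\frac{F-M}N,\qquad t_0^*=\frac M\lambda,\qquad t_1^*=\frac{w^*}\lambda-w^*.$$
Substitution shows that $t_0^*+(N-1)t_1^*=w^*$, and that (11) equals $\bar D(r)$ at $t_0=t_0^*$. Choose
$$t_1=\lceil t_1^*\rceil,\qquad t_0=\Big\lfloor t_0^*-\sqrt{F\ln(NK^2)}-(N-1)\Big\rfloor.$$
For this $t_0$, (11) is at most the right side of (5). If $t_0\le0$, Step 5 alone already achieves that bound, so assume $t_0\ge1$.

The rounding gives $w\le w^*$, so $Nw\le F-M$ and $t_0\le F/2$. Since $t_0\le t_0^*$ and $t_1\ge t_1^*$, we also have $w/t=1-\frac{t_1}{t_0+Nt_1}\le\lambda$. Therefore
$$M-\frac{t_0w}t\ge\lambda(t_0^*-t_0)\ge\frac12\sqrt{F\ln(NK^2)}\ge\sqrt{\frac{t_0\ln(NK^2)}2}.\tag{12}$$

Draw the rows independently and uniformly with the prescribed composition. The count in (10) is then hypergeometric, with $t_0$ draws and mean $t_0w/t$. By Hoeffding's inequality for sampling without replacement [22], it exceeds its mean by $u\ge0$ or more with probability at most $e^{-2u^2/t_0}$. By (12), each of the $NK(K-1)$ conditions in (10) fails with probability at most $1/(NK^2)$. Hence some array satisfies all of them. Fixing that array proves Theorem 1.

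### 4.4 Unequal Shares

To prove Corollary 2, take an array with only $K_0$ rows, and let $g=K/K_0$. The user forms a class from $\theta$ and $g-1$ other messages, chosen uniformly among those cached in full. It splits the remaining messages uniformly into classes of size $g$, and assigns the rows to the classes by a uniform bijection.

By symmetry, the classmates of $\theta$ form a uniform $(g-1)$-subset of $[K]\setminus\{\theta\}$. So the map from messages to rows is a uniform balanced map, whatever $\theta$ is. The user announces this map and runs the scheme of Section 4.2. Condition (10) holds for messages outside the class of $\theta$. It is not needed for the classmates of $\theta$, which are fully known. The privacy argument and the cost (11) are unchanged.

## 5 Converse Proof

We first isolate the contribution of one database. Fix a query, and let $A$ be its answer, viewed as a function of the messages. A *cache pattern* $h$ is a possible value of $\mathbb H$. Given $h$, let $Z_{-k}$ denote the cached subfiles of the messages other than $W_k$. Define the *yield*
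$$\alpha_k(A,h)=\frac1B\,I(W_k;A\mid Z_{-k})\in[0,F].$$

**Lemma 1 (Load on the other databases).** *Fix $k$ and a realization $(h,q_1,\dots,q_N)$ of the cache pattern and the queries. For this realization, let $d_n=H(A_n)/B$ and $e=H(W_k\mid Z,A_{1:N})/B$. Then $\sum_nd_n\ge F-M-e$, and for every $n$,*
$$\sum_{n'\ne n}d_{n'}\ge F-M-\alpha_k(A_n,h)-e.\tag{13}$$

**Proof:** We have $(F-M-e)B=I(W_k;A_{1:N}\mid Z)$, which gives the first claim. The same quantity is at most $I(W_k;A_n\mid Z)+\sum_{n'\ne n}H(A_{n'})$. Since $Z$ consists of $Z_{-k}$ and a function of $W_k$, the chain rule gives $I(W_k;A_n\mid Z)\le I(W_k;A_n\mid Z_{-k})$. ∎

Privacy forces one answer to serve all $K$ demands, each with its own cache pattern. In the next two lemmas, we therefore fix an answer $A$ with $H(A)\le dB$ and arbitrary patterns $h^1,\dots,h^K$. We write $\alpha_k=\alpha_k(A,h^k)$.

Let $E=[K]\times[F]$ index all subfiles, and let $E_k=\{k\}\times[F]$. Let $V_k$ be the set of subfiles outside $E_k$ that are not cached under $h^k$. For $U\subseteq E$, define
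$$f(U)=\frac1B\,H(A\mid W_{E\setminus U}).$$
Then $f(\emptyset)=0$ and $f(E)\le d$. For $x\notin U$, independence of the subfiles gives
$$f(U\cup\{x\})-f(U)=1-\frac1B\,H\big(W_x\mid A,W_{E\setminus(U\cup\{x\})}\big).$$
This increment lies in $[0,1]$ and does not increase as $U$ grows. Thus $f$ is monotone and submodular. By the definition of the yield,
$$\alpha_k=f(V_k\cup E_k)-f(V_k).\tag{14}$$

**Lemma 2 (Yield of an arbitrary answer).** *Every nonempty $\Theta\subseteq[K]$ contains an index $j$ with*
$$\alpha_j\le M+2F\,|\Theta|^{-\frac1{d+1}}.$$

Lemma 2 says that a short answer can yield noticeably more than $M$ subfiles for only a few demands. The proof passes to demands whose caches all miss a common set of subfiles. It trades the number of surviving demands against the entropy that this set occupies in the answer.

**Proof:** Let $\rho=|\Theta|^{1/(d+1)}\ge1$. For $C\subseteq E$, put $\Theta(C)=\{k\in\Theta:C\subseteq V_k\}$. Choose $C$ to maximize $|\Theta(C)|\,\rho^{f(C)}$, and let $m=|\Theta(C)|$. Comparison with the empty set gives
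$$m\ge|\Theta|\rho^{-d}=\rho.$$

Pick any $j\in\Theta(C)$. For $x\in E_j$, let $\beta_x=f(C\cup\{x\})-f(C)\in[0,1]$. Since $C\subseteq V_j$, submodularity and (14) give
$$\sum_{x\in E_j}\beta_x\ge f(C\cup E_j)-f(C)\ge\alpha_j.\tag{15}$$
The maximality of $C$ and the convexity of $\beta\mapsto\rho^{-\beta}$ on $[0,1]$ give
$$|\Theta(C\cup\{x\})|\le m\rho^{-\beta_x}\le m\big(1-(1-\rho^{-1})\beta_x\big).\tag{16}$$

Each $k\in\Theta(C)\setminus\{j\}$ belongs to $\Theta(C\cup\{x\})$ for exactly $F-M$ elements $x\in E_j$, namely those not cached under $h^k$. Summing (16) over $x\in E_j$ and using (15), we get
$$(m-1)(F-M)\le m\big(F-(1-\rho^{-1})\alpha_j\big).$$
Rearranging yields $\alpha_j\le M+\frac{F-M}m+\frac{\alpha_j}\rho\le M+\frac{2F}\rho$. ∎

For linear answers, a dimension count gives more. Let $\phi$ be the piecewise linear interpolation of $i\mapsto\binom i{M+1}$ on the nonnegative integers. It is convex and nondecreasing, and $\phi(\alpha)\ge(\alpha-M)^+$.

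**Lemma 3 (Yield of a linear answer).** *If $A$ is linear, then*
$$\sum_{k=1}^K\phi(\alpha_k)\le\frac{d^{M+1}}{(M+1)!}.$$

The vector length of the subfiles does not appear in Lemma 3. It cancels because any $M+1$ distinct subfiles of a message include an uncached one, however long the subfiles are.

**Proof:** Let the subfiles have length $b$. For $U\subseteq E$, let $Y_U$ be the image under $A$ of the vectors supported on $U$. Then $f(U)=\dim Y_U/b$, and $\dim Y_E\le db$. Let $\pi_k:Y_E\to Y_E/Y_{V_k}$ be the quotient map.

By (14), $\pi_k(Y_{E_k})$ has dimension $\alpha_kb$. Hence we can choose $\beta_xb$ vectors from $Y_{\{x\}}$ for each $x\in E_k$, with $\beta_x\in[0,1]$ and $\sum_{x\in E_k}\beta_x=\alpha_k$, whose images under $\pi_k$ are jointly independent. Let $\mathcal F_k$ be the family of wedge products of $M+1$ chosen vectors taken from $M+1$ distinct subfiles of $W_k$, in increasing order of subfile.

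The map $\bigwedge^{M+1}\pi_k$ sends $\mathcal F_k$ to an independent family, since its members become wedges of distinct subsets of an independent set. For $j\ne k$, it sends every member of $\mathcal F_j$ to zero. Indeed, at most $M$ of the factors come from subfiles cached under $h^k$, so some factor lies in $Y_{V_k}$. It follows that all the families together are linearly independent in $\bigwedge^{M+1}Y_E$, and
$$\sum_k|\mathcal F_k|\le\frac{(db)^{M+1}}{(M+1)!}.$$

Let $X$ be a sum of independent Bernoulli variables with means $\beta_x$, $x\in E_k$. By Jensen's inequality,
$$\frac{|\mathcal F_k|}{b^{M+1}}=\sum_{\substack{S\subseteq E_k\\|S|=M+1}}\prod_{x\in S}\beta_x=\mathbb E\binom X{M+1}\ge\phi(\alpha_k).$$
Combining the last two displays proves the lemma. ∎

We now prove Theorem 2. The bound $1-r$ follows by averaging the first claim of Lemma 1. Next, every realization in Lemma 1 satisfies
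$$(N-1)\sum_nd_n\ge N(F-2M)-Ne-\sum_n\big(\alpha_k(A_n,h)-M\big)^+\,\mathbf 1\{d_n\le2F\}.\tag{17}$$
If all $d_n\le2F$, this follows by summing (13) over $n$. Otherwise, the left side exceeds $2(N-1)F\ge NF$.

Let $\Gamma$ be any upper bound on $\sum_k(\alpha_k(A,h^k)-M)^+$ that holds for all patterns $h^1,\dots,h^K$ and all answers of the scheme with $H(A)\le2FB$. Average (17) over the realizations and over a uniform $k$.

By (3), a query $q$ to database $n$ has the same probability for every $k$, and it determines both the answer function and $d_n$. For each $k$, draw $h^k$ from the law of $\mathbb H$ given $Q_n^{[k]}=q$. This shows that the $n$th term of the last sum in (17) has average at most $\Gamma/K$. Also $\mathbb Ee\le\delta$ by (4). The cost of the scheme is therefore at least
$$\frac N{N-1}\left(1-2r-\frac\Gamma{FK}-\frac\delta F\right).\tag{18}$$

For an arbitrary answer, apply Lemma 2 with $d=2F$ to the indices of the $i$ largest yields. It shows that the $i$th largest yield is at most $M+2Fi^{-1/(2F+1)}$. Hence
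$$\sum_k(\alpha_k-M)^+\le2F\int_0^Ku^{-\frac1{2F+1}}\,du=(2F+1)K^{1-\frac1{2F+1}}\le3FK^{1-\frac1{2F+1}}.$$
Taking this as $\Gamma$ in (18) and letting $\delta\to0$ gives (6). For linear schemes, Lemma 3 allows $\Gamma=(2F)^{M+1}/(M+1)!$, which gives (7). This proves Theorem 2.

## 6 Single Database Analysis

In this section we prove Theorem 3. Throughout, $N=1$ and $w=F-M\ge M+1$.

### 6.1 Converse for Linear Schemes

Draw a query $q$. For each $k$, draw $h^k$ from the law of $\mathbb H$ given $Q_1^{[k]}=q$, which is possible by (3). Lemma 1 gives $\alpha_k\ge w-e_k$, where $e_k\ge0$ and $\mathbb Ee_k\le\delta$. By Markov's inequality, with probability at least $1-K\sqrt\delta$, all $e_k$ are at most $\sqrt\delta$. On that event, Lemma 3 shows that $d=H(A)/B$ satisfies
$$d^{M+1}\ge(M+1)!\,K\,\phi(w-\sqrt\delta).$$
The cost is $\mathbb Ed/F$, and $(M+1)!\,\phi(w)=\frac{(F-M)!}{(F-2M-1)!}$. Letting $\delta\to0$ gives the lower bound in (8), for every $K$ and without the $o(1)$ term.

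### 6.2 An Asymptotically Optimal Linear Scheme

Both remaining schemes use the same type of query. Each message $j$ has a public set $S_j$ of $w$ slots. For each $k\ne j$, a public subset $S_{j,k}\subseteq S_j$ has size at most $M$. The query fills the slots of each message with distinct subfiles of that message.

The slots of the desired message $\theta$ receive the labels $M+1,\dots,F$. The slots of $j\ne\theta$ receive the labels $1,\dots,w$, starting with $S_{j,\theta}$. By (P), the query is private. The user knows the contents of $S_{j,\theta}$ for every $j\ne\theta$, and needs the contents of $S_\theta$.

Rödl's packing theorem [23] states that, for fixed $w\ge M+1$ and $d\to\infty$, there are $(1-o(1))\binom d{M+1}/\binom w{M+1}$ subsets of $[d]$ of size $w$, any two of which share at most $M$ elements. So we can choose $K$ such sets $S_1,\dots,S_K$ with
$$d=(1+o(1))\big(Kw(w-1)\cdots(w-M)\big)^{\frac1{M+1}}.$$
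Put $S_{j,k}=S_j\cap S_k$. For each $i\in[d]$, the database returns the sum of the subfiles placed in slot $i$. If $i\in S_\theta$, all undesired terms of this sum are cached. The cost is $d/F$, which completes the proof of (8).

### 6.3 A Nonlinear Scheme

Let $\ell=\lceil\log_2K\rceil$, and give the messages distinct names $x_1,\dots,x_K\in\{0,1\}^\ell$. Let $\Delta(k,j)$ be the Hamming distance between $x_k$ and $x_j$. Let $p_1<\dots<p_w$ be the first $w$ primes exceeding $\ell^{1/(M+1)}$. By Bertrand's postulate, $p_w\le2^w\ell^{1/(M+1)}$. Set
$$S_j=[w],\qquad S_{j,k}=\{i:\ p_i\text{ divides }\Delta(k,j)\}.$$
For $k\ne j$ we have $1\le\Delta(k,j)\le\ell$, while any $M+1$ of the primes have product greater than $\ell$. Hence $|S_{j,k}|\le M$.

For each $i\in[w]$, define a $K\times K$ matrix over $\mathbb F_{p_i}$ by
$$G_i(k,j)=1-\Delta(k,j)^{p_i-1}.$$
By Fermat's little theorem, this entry is $1$ if $p_i$ divides $\Delta(k,j)$, and $0$ otherwise. For fixed $j$, the distance $\Delta(k,j)$ is an affine function of $x_k$. So each column of $G_i$ is the evaluation of a multilinear polynomial of degree less than $p_i$ in $\ell$ variables. Thus $\operatorname{rank}G_i\le(\ell+1)^{p_i}$.

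The database encodes the subfile in slot $i$ of message $j$, by a fixed injection, as a vector $X_{i,j}$ of length $\lceil B/\log_2p_i\rceil$ over $\mathbb F_{p_i}$. For each $i$, and each vector $v$ in a fixed basis of the row space of $G_i$, it returns $\sum_jv_jX_{i,j}$. From these answers, the user computes
$$\sum_jG_i(\theta,j)X_{i,j}=X_{i,\theta}+\sum_{j\ne\theta:\ i\in S_{j,\theta}}X_{i,j}.$$
Every term of the last sum is cached, so the user recovers all $w$ missing subfiles. As $B\to\infty$, the cost tends to
$$\frac1F\sum_{i=1}^w\operatorname{rank}G_i\le(\ell+1)^{2^w\ell^{1/(M+1)}}.$$
This proves (9). The scheme escapes Lemma 3 because different slots use fields of different characteristics.

## 7 Conclusion

We studied cache-aided PIR in which the user secretly stores $M$ of the $F$ subfiles of every message. For fixed $N\ge2$ and $F=o(\log K)$, the optimal one-round download cost tends to $\max\{1-r,\frac{N(1-2r)}{N-1}\}$. For $0<r<\frac1{N+1}$, logarithmically many subfiles are necessary and sufficient for any fixed cost strictly between this value and the limit achieved in [4]. For one database and fixed $1\le M<F/2$, we found the optimal linear cost asymptotically and showed that a nonlinear scheme reduces it from polynomial to subpolynomial in $K$.

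Our bounds do not determine the cost throughout the regime $F=\Theta(\log K)$, and for larger $F$ we have proved only that (1) is achievable. We also leave open whether nonlinear schemes can beat $D_0(r)$ by a constant when $F$ is a small multiple of $\log K$, and what the true order of the nonlinear cost is for one database.

## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan. Private information retrieval. *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory*, 2017.

[3] R. Tandon. The capacity of cache aided private information retrieval. arXiv:1706.07035.

[4] Y.-P. Wei, K. Banawan, and S. Ulukus. Fundamental limits of cache-aided private information retrieval with unknown and uncoded prefetching. arXiv:1709.01056.

[5] Y.-P. Wei, K. Banawan, and S. Ulukus. Cache-aided private information retrieval with partially known uncoded prefetching: Fundamental limits. arXiv:1712.07021.

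[6] S. Kadhe, B. Garcia, A. Heidarzadeh, S. El Rouayheb, and A. Sprintson. Private information retrieval with side information. arXiv:1709.00112.

[7] Y.-P. Wei and S. Ulukus. The capacity of private information retrieval with private side information under storage constraints. arXiv:1806.01253.

[8] H. Seo, H. Lee, and W. Choi. Fundamental limits of private information retrieval with unknown cache prefetching. *IEEE Trans. Commun.*, 2021.

[9] B. Stark, A. Arafa, and K. Banawan. Towards characterizing the download cost of cache-aided private updating. *Entropy*, 27:828, 2025.

[10] X. Zhang, K. Wan, H. Sun, M. Ji, and G. Caire. A new design of cache-aided multiuser private information retrieval with uncoded prefetching. arXiv:2102.01643.

[11] H. Sun and S. A. Jafar. Optimal download cost of private information retrieval for arbitrary message length. arXiv:1610.03048.

[12] C. Tian, H. Sun, and J. Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. arXiv:1808.07536.

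[13] K. Shanmugam, M. Ji, A. M. Tulino, J. Llorca, and A. G. Dimakis. Finite-length analysis of caching-aided coded multicasting. *IEEE Trans. Inf. Theory*, 2016.

[14] V. R. Aravind, P. Sarvepalli, and A. Thangaraj. Subpacketization in coded caching with demand privacy. arXiv:1909.10471.

[15] N. B. Shah, K. V. Rashmi, and K. Ramchandran. One extra bit of download ensures perfectly private information retrieval. In *IEEE ISIT*, 2014.

[16] D. Conlon, J. Fox, X. He, D. Mubayi, A. Suk, and J. Verstraëte. Set-coloring Ramsey numbers via codes. arXiv preprint, 2022.

[17] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

[18] C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan, and P. V. Kumar. Layered exact-repair regenerating codes via embedded error correction and block designs. *IEEE Trans. Inf. Theory*, 2015.

[19] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Trans. Inf. Theory*, 55(8):3544–3551, 2009.

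[20] N. Alon. The Shannon capacity of a union. *Combinatorica*, 1998.

[21] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1981.

[22] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[23] V. Rödl. On a packing and covering problem. *European J. Combin.*, 1985.
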